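\documentclass[11pt,oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Recovery of the Order of Random Linear Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place $n$ vertices at consecutive integers, and join each pair at distance at most $w\le n/2$ independently with probability $p$. We ask how many pairs must be inverted by a method that reconstructs the order from the unlabelled graph. For $w\ge\log n$ and $p\le1/2$, we show that the optimal expected number is $\min\{n^2,\,n/p+n^2(1-p)^{2w}\}$ up to absolute constants, and we attain this order in polynomial time. For $w=n/2$ and fixed $p<1$, we replace the bound $O(n^{9/5})$ of Rocha, Janssen and Kalyaniwalla by the optimal order $n$. In that case we also give a polynomial-time algorithm whose expected error exceeds the optimum by at most $1/n$.
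\end{abstract}

\maketitle

\section{Introduction}

In many networks the vertices occupy hidden positions in a metric space, and links form only between vertices that are near each other. When the space is a line, the task of reading the order of the vertices off the network is called seriation. The basic random model puts $n$ vertices at consecutive integers and links each pair at distance at most $w$ with probability $p$. Such graphs were studied by Turner \cite{Turner} as inputs for bandwidth heuristics. Following Rocha, Janssen and Kalyaniwalla \cite{RJK}, we call them random linear graphs.

The paper \cite{RJK} treats $w=n/2$ and constant $p$. It proves that sorting the second eigenvector of the adjacency matrix inverts $O(n^{9/5})$ pairs, with probability at least $1-n^{-3}$. Later work has mostly measured the largest drift of a vertex from its position. For matrices of link probabilities that decay in a bi-Lipschitz way, the optimal drift has order $\sqrt{n\log n}$ \cite{GIV,IGV}. Much more is possible when the link probability drops abruptly to zero. Janssen and Smith \cite{JS} achieve drift $n^{\eps}$ for every $\eps>0$, and hence $n^{1+\eps}$ inverted pairs. Janssen, Lin and Smith \cite{JLS} extend this approach to other rates of decay. These two papers are the closest to ours. They use independent uniform positions and a fixed graphon, which corresponds to constant $p$ and to $w$ proportional to $n$.

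Related problems include the recovery of ring lattices in the presence of long noise edges \cite{CLR,DWXY}, and ranking from pairwise comparisons. For ranking, the multistage methods of Mao, Weed and Rigollet \cite{MWR} and of Graf, Carpentier and Verzelen \cite{GCV} are optimal up to logarithmic factors.

In this paper we determine the optimal number of inverted pairs, with no logarithmic loss, for all $\log n\le w\le n/2$ and all $p\le1/2$. The range includes narrow bands and graphs of bounded average degree. The answer is a sum of two terms. One comes from the freedom of a typical vertex to move by about $1/p$ places, and the other comes from isolated vertices. A polynomial-time algorithm, which is not spectral, attains this order. In the setting of \cite{RJK} the answer is $\Theta(n)$, and there we can match the best possible estimator up to an additive $1/n$.

There are two difficulties. First, a narrow band consists of many windows of length $w$, and losing track in a single window can reverse half of the order. The usual analysis of semidefinite programs by Grothendieck's inequality, due to Gu\'edon and Vershynin \cite{GV}, controls only the total error. We show that one such program is accurate in every window at once.

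Second, a coarse order has to be refined. As in \cite{JS,MWR} we work in rounds with fresh randomness, and as in \cite{JS} we locate a vertex by its extreme neighbours. But a union bound over the vertices would cost a logarithm, and is not available at all when the degrees are bounded. We use instead a penalized statistic that divides the number of inversions by four, up to an additive term, however these inversions are arranged.

\section{Problem statement and main results}

Let $1\le w\le n/2$ be an integer and let $0<p<1$. The random linear graph $G=G(n,w,p)$ has a vertex at each position in $[n]=\{1,\dots,n\}$. Each pair of positions with $1\le|i-j|\le w$ is an edge with probability $p$, independently, and there are no other edges. The \emph{length} of the edge $ij$ is $|i-j|$. We write $q=1-p$ and $d=wp$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

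An \emph{order} is a bijection from the vertex set $V$ to $[n]$. An algorithm is given the graph and the parameters $w,p$, but not the order $\pi$ that assigns the true positions. It may toss coins of any prescribed bias. For two orders, the Kendall distance $D(\sigma,\pi)$ is the number of pairs on which they disagree. Spearman's footrule and the largest drift are
\[
F(\sigma,\pi)=\sum_v|\sigma(v)-\pi(v)|,\qquad \Delta(\sigma,\pi)=\max_v|\sigma(v)-\pi(v)|.
\]
Diaconis and Graham \cite{DG} proved that $D\le F\le2D$. The graph cannot distinguish an order from its reverse $\bar\sigma=n+1-\sigma$. We therefore put $D^*(\sigma,\pi)=\min\{D(\sigma,\pi),D(\bar\sigma,\pi)\}$, which satisfies the triangle inequality, and define
\[
R(n,w,p)=\inf_{\sigma}\max_\pi\E D^*(\sigma,\pi).
\]
The infimum is over all randomized estimators, whatever their running time. Relabelling the input at random makes the risk of an estimator independent of $\pi$. So $R$ is also the least expected error when $\pi$ is uniformly random.

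\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. Let $1\le w\le n/2$ and $p\le1/2$, and suppose that $w\ge\log n$ or $w^2p\ge C\log n$. Then
\[
c\,\Psi\le R(n,w,p)\le C\,\Psi,\qquad\text{where}\quad \Psi=\min\Big\{n^2,\ \frac np+n^2(1-p)^{2w}\Big\},
\]
and the upper bound is attained in polynomial time. On the other hand, if $p\le1/2$ and $w^2p\le\frac14\log n$, then $R(n,w,p)\ge cn^2$.
\end{thm}

For $p\le1/2$, this gives the order of $R$ unless $w<\log n$ and $w^2p$ is within a constant factor of $\log n$. When $w\ge\log n$, it shows that all but a vanishing fraction of the pairs can be ordered correctly if and only if $wp\to\infty$. Here is the algorithm in outline.

\begin{algorithm}[H]
\begin{enumerate}
\item If $p>1/2$, delete edges at random to reduce to $p=1/2$.
\item Split $G$ into independent layers $G_1,G_2,G_3,H_1,\dots,H_T$.
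\item From $G_1$ and $G_2$, find a chain of approximate intervals (Section \ref{sec:model}).
\item Locate the vertices along the chain, obtaining an order $\sigma_0$ (Section \ref{sec:coarse}).
\item For $k=1,\dots,T$, use $H_k$ to refine $\sigma_{k-1}$ to $\sigma_k$ (Section \ref{sec:refine}). Return $\sigma_T$.
\end{enumerate}
\caption{Recovering the order}\label{alg}
\end{algorithm}

When the degrees are at least logarithmic, the guarantee holds with high probability.

\begin{thm}\label{thm:whp}
There is an absolute constant $C$ with the following property. If $w\le n/2$ and $wp\ge C\log n$, then with probability at least $1-n^{-3}$ the output of Algorithm \ref{alg}, or its reverse, is an order $\sigma$ with
\[
D(\sigma,\pi)\le\frac{Cn}p\qquad\text{and}\qquad\Delta(\sigma,\pi)\le\frac{C\log n}p.
\]
\end{thm}

In terms of Kendall's coefficient $\tau=1-2D^*/\binom n2$, the result of \cite{RJK} reads $\tau=1-O(n^{-1/5})$. In the same setting we obtain the following.

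\begin{cor}\label{cor}
Let $w=\lfloor n/2\rfloor$ and fix $0<p<1$. Algorithm \ref{alg} achieves $D^*=O(n)$ and $\tau=1-O(n^{-1})$ with probability at least $1-n^{-3}$. Moreover, $R(n,w,p)=\Theta(n)$.
\end{cor}

For such dense graphs even the loss of a constant factor can be avoided.

\begin{thm}\label{thm:exact}
Fix $\gamma>0$. There is an algorithm with running time $n^{O_\gamma(1)}$ whose output satisfies
\[
\max_\pi\E D^*(\sigma,\pi)\le R(n,w,p)+\frac1n
\]
whenever $\gamma n\le w\le n/2$, $\gamma\le p<1$, and $n$ is large enough in terms of $\gamma$.
\end{thm}

Section \ref{sec:model} estimates the matrix of link probabilities and extracts a chain of intervals from it. Section \ref{sec:coarse} turns the chain into a coarse order. Section \ref{sec:refine} refines this order, and proves Theorem \ref{thm:whp} and the upper bound in Theorem \ref{thm:main}. The lower bounds and Theorem \ref{thm:exact} are proved in Section \ref{sec:lower}.

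\section{The rows of the model matrix}\label{sec:model}

In the analysis we name each vertex by its true position, and write $D(\sigma)$, $F(\sigma)$, $\Delta(\sigma)$ for distances to the identity. Intervals consist of integers. Put
\[
l(v)=\max\{1,v-w\},\quad r(v)=\min\{n,v+w\},\quad N_v=[l(v),r(v)],\quad I_a=[a,a+w],
\]
where $1\le a\le n-w$. A step from $i$ to $i+1$ increases $l$ or $r$ unless $n-w\le i\le w$, and this happens for at most one $i$. Hence
\begin{equation}\label{eq:slope}
\big(l(v)-l(u)\big)+\big(r(v)-r(u)\big)\ge v-u-1\qquad(u<v).
\end{equation}

Until the proofs of the main theorems we assume that
\begin{equation}\label{eq:standing}
p\le1/2,\qquad d\ge C_0,\qquad wd\ge C_0\log n.
\end{equation}
Here $C_0$ is a large absolute constant, chosen after all the constants in the intermediate results. In particular $w$ and $n$ are large. Call an event \emph{typical} if it fails with probability at most $n^Ce^{Cw-cwd}$. By \eqref{eq:standing}, this is at most $n^{-10}$. We will also use $e^{-2p}\le q\le e^{-p}$, which holds for all $p\le1/2$.

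Let $T=\lceil\log_2n\rceil$ and $\theta_k=\frac34\cdot2^{k-1}/(2^T-1)$ for $1\le k\le T$. Take independent random linear graphs $G_1,G_2,G_3$ with edge probability $p_0=1-q^{1/12}$, and $H_1,\dots,H_T$ with edge probabilities $p_k=1-q^{\theta_k}$. The exponents add up to $1$, so the union of these \emph{layers} has the law of $G$. The algorithm generates the layers from $G$: for each edge it draws the set of layers containing it, conditioned on this set being nonempty. Since $1-q^\theta\ge\theta p$ for $0\le\theta\le1$,
\begin{equation}\label{eq:layers}
p_0\ge p/12,\qquad p_k\ge2^{k-T-2}p\quad(1\le k\le T).
\end{equation}

Fix $\delta=e^{-150}$. The aim of this section is the following result.

\begin{thm}\label{thm:chain}
From $G_1$ and $G_2$ one can compute in polynomial time a list of vertex sets $S_1,\dots,S_m$ for which the following event is typical. After possibly reversing the list, there are $1\le a_1<\dots<a_m\le n-w$ such that
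\begin{enumerate}
\item[(i)] $|S_j\sd I_{a_j}|\le\delta w$ for all $j$;
\item[(ii)] $a_{j+1}-a_j\ge4\delta w$ for all $j<m$;
\item[(iii)] every $a\in[1,n-w]$ is within $7\delta w$ of some $a_j$.
\end{enumerate}
\end{thm}

We need Grothendieck's inequality, whose constant is less than $2$; see \cite[Theorem 3.1]{GV}.

\begin{lem}[Grothendieck]\label{lem:groth}
For every real matrix $E$ and all Euclidean vectors $x_u,y_v$ of norm at most $1$,
\[
\Big|\sum_{u,v}E_{uv}\langle x_u,y_v\rangle\Big|\le2\max_{\xi_u,\eta_v\in\{\pm1\}}\sum_{u,v}E_{uv}\xi_u\eta_v.
\]
\end{lem}

Let $B$ be the $0/1$ matrix whose row $u$ is the indicator of $N_u$. The model matrix, that is, the matrix of link probabilities, is $p(B-\mathrm{Id})$. Let $A$ be the adjacency matrix of $G_1$ and put $Y=A/p_0+\mathrm{Id}$, so that $\E Y=B$.

Fix a positive integer constant $L$ and put $K=7L^2$. Let $\mathcal X$ be the set of $n\times n$ matrices $(\langle x_u,y_v\rangle)$ with $\|x_u\|^2,\|y_v\|^2\le K$. This is a ball in the max-norm \cite{SS}. It consists of the off-diagonal blocks of the positive semidefinite matrices of order $2n$ with diagonal entries at most $K$, so it is compact and convex. Let $X$ be the point of $\mathcal X$ closest to $Y$ in Frobenius norm.

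\begin{lem}\label{lem:local}
Typically, every interval $I$ of at most $w$ positions satisfies
\[
\sum_{u\in I}\sum_{v}(X_{uv}-B_{uv})^2\le31w^2/L.
\]
\end{lem}

\begin{proof}
Cut $[n]$ into consecutive cells of length $h=\lfloor w/L^2\rfloor$, the last possibly shorter. Let $x_u^0$ be the indicator vector of the set of cells contained in $N_u$, and let $y^0_v$ be the unit vector of the cell of $v$. Then $\|x_u^0\|^2\le(2w+1)/h+1\le K$. So $X^0=(\langle x^0_u,y^0_v\rangle)$ belongs to $\mathcal X$. It satisfies $0\le X^0\le B$ entrywise, and differs from $B$ in at most $2h$ entries of each row.

Fix $I$ and put $\omega_u=\max\{0,1-\dist(u,I)/(Lw)\}$. Let $I^+$ be the set of positions within $(L+1)w$ of $I$, so $|I^+|\le5Lw$. We move $X$ towards $X^0$ near $I$ by a quadratic partition of unity, a device borrowed from the IMS localization formula \cite{CFKS}. Write $X_{uv}=\langle x_u,y_v\rangle$. For $0\le t\le1$, the vectors
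\[
\sqrt{1-t\omega_u^2}\,x_u\oplus\sqrt t\,\omega_ux^0_u,\qquad\sqrt{1-t\omega_v^2}\,y_v\oplus\sqrt t\,\omega_vy^0_v
\]
define a curve in $\mathcal X$ starting at $X$. Its derivative at $t=0$ is
\[
\dot X_{uv}=\omega_u\omega_vX^0_{uv}-\Omega_{uv}X_{uv},\qquad\Omega_{uv}=\tfrac12(\omega_u^2+\omega_v^2).
\]
Minimality gives $\langle X-Y,\dot X\rangle\ge0$. With $E=Y-B$, it follows that $\langle X-B,-\dot X\rangle\le|\langle E,\dot X\rangle|$.

Now $-\dot X_{uv}=\Omega_{uv}(X_{uv}-B_{uv})+Q_{uv}$, where
\[
Q_{uv}=\tfrac12(\omega_u-\omega_v)^2B_{uv}+\omega_u\omega_v(B_{uv}-X^0_{uv}).
\]
We have $0\le Q_{uv}\le\Omega_{uv}$, and so $Q_{uv}z\ge-\frac12\Omega_{uv}z^2-\frac12Q_{uv}$ for every real $z$. Therefore
\begin{equation}\label{eq:energy}
\sum_{u,v}\Omega_{uv}(X_{uv}-B_{uv})^2\le\sum_{u,v}Q_{uv}+2|\langle E,\dot X\rangle|.
\end{equation}
Only the rows in $I^+$ contribute to $\sum Q_{uv}$, and $|\omega_u-\omega_v|\le1/L$ when $B_{uv}=1$. Thus
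\[
\sum_{u,v}Q_{uv}\le|I^+|(w/L^2+2h)\le15w^2/L.
\]

Since $E$ vanishes outside the band, $E_{uv}\dot X_{uv}=0$ unless $u,v\in I^+$. For fixed signs $\xi,\eta$,
\[
p_0\sum_{u,v\in I^+}E_{uv}\xi_u\eta_v=\sum(\xi_u\eta_v+\xi_v\eta_u)(A_{uv}-p_0),
\]
where the last sum is over the at most $5Lw^2$ pairs in $I^+$ with $u<v\le u+w$. Its terms are independent, centred, bounded by $2$, and of variance at most $4p_0$. By Bernstein's inequality, it exceeds $p_0w^2/(16KL)$ with probability at most $e^{-cwd}$. There are at most $n^24^{5Lw}$ choices of $I,\xi,\eta$, so typically this happens for none of them.

The matrix $\dot X$ is a combination of three members of $\mathcal X$ with coefficients $1,-\frac12,-\frac12$. Lemma \ref{lem:groth} therefore gives $|\langle E,\dot X\rangle|\le4K\cdot w^2/(16KL)=w^2/(4L)$. As $\Omega_{uv}\ge1/2$ for $u\in I$, the claim follows from \eqref{eq:energy}.
\end{proof}

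The lemma does not say which rows are accurate. The second layer allows us to discard the damage done by the others.

\begin{proof}
(Theorem \ref{thm:chain}) Put $\zeta=(\delta/20)^2$ and $L=\lceil256/(\delta\zeta)\rceil$. By semidefinite programming and strong convexity, we can compute in polynomial time a matrix $\widetilde X$ within Frobenius distance $1$ of $X$. It satisfies the bound of Lemma \ref{lem:local} with $32$ in place of $31$. The sets $\widehat N_u=\{v:\widetilde X_{uv}\ge1/2\}$ then satisfy
\[
\sum_{u\in I}|\widehat N_u\sd N_u|\le128w^2/L.
\]
Call the sets $\widehat N_u\cap\widehat N_v$ \emph{candidates}. We have $N_a\cap N_{a+w}=I_a$. By averaging, any $\lceil\delta w\rceil$ consecutive elements of $[1,n-w]$ include an $a$ with
\begin{equation}\label{eq:good}
|(\widehat N_a\cap\widehat N_{a+w})\sd I_a|\le\zeta w.
\end{equation}

Keep a candidate $S$ if $||S|-w|\le2\zeta w$ and $S$ spans at least $p_0\big(\binom{|S|}2-4\zeta w^2\big)$ edges of $G_2$. Let $f(S)$ be the number of pairs in $S$ at distance more than $w$. Given $G_1$, the number of edges spanned has mean $p_0\big(\binom{|S|}2-f(S)\big)$. By Bernstein's inequality, it is typically within $\zeta p_0w^2$ of its mean for all candidates of size at most $2w$. A candidate satisfying \eqref{eq:good} has $f(S)\le2\zeta w^2$, and so it is kept. Consequently every $I_a$ is within symmetric difference $3\delta w$ of a kept set.

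Conversely, a kept set has $f(S)\le5\zeta w^2$. Let $k=\lceil3\sqrt\zeta\,w\rceil$. The $k$th smallest and $k$th largest elements of $S$ are at distance at most $w$, since otherwise $f(S)\ge k^2$. So some $I_a$ contains all but $2k$ elements of $S$, and
\[
|S\sd I_a|\le4k+2\zeta w+1\le\delta w.
\]

Choose a maximal family of kept sets whose pairwise symmetric differences have size at least $10\delta w$. For the analysis, attach to each member an $a$ as above, and index the members by increasing $a$. Then (i) holds. Since $|I_a\sd I_{a'}|=2\min\{|a-a'|,w+1\}$, the separation gives (ii). By maximality, every $I_a$ is within symmetric difference $14\delta w$ of some $I_{a_j}$, which gives (iii).

It remains to find this indexing. By (iii), $a_{i+1}-a_i\le14\delta w+1\le w/2$. If $j\le i<j'$ and $(j,j')\ne(i,i+1)$, then (i) and (ii) give
\[
|S_j\sd S_{j'}|\ge2(a_{i+1}-a_i)+6\delta w>|S_i\sd S_{i+1}|.
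\]
Weight each pair of sets by the size of its symmetric difference. We have shown that $\{S_i,S_{i+1}\}$ is the unique lightest pair joining $\{S_1,\dots,S_i\}$ to the other sets. So the minimum spanning tree is the path $S_1,\dots,S_m$, and we output the sets along it.
\end{proof}

\section{The coarse order of the random graph}\label{sec:coarse}

If the list in Theorem \ref{thm:chain} comes out reversed, we reflect the positions. This choice is determined by $G_1$ and $G_2$, and does not change the law of the other layers.

For each vertex $v$, let
\[
J(v)=\{j:\ v\text{ has at least }0.9\,p_0w\text{ neighbours in }S_j\text{ in the layer }G_3\},
\]
and let $V_0=\{v:J(v)\ne\emptyset\}$. A vertex is \emph{lost} if its distance in $G$ from $V_0$ exceeds $2$. For any other vertex, choose a nearest vertex $z\in V_0$ as its \emph{anchor}, and give it the score $\min J(z)+\max J(z)$. Let $\sigma_0$ sort the vertices by score, with the lost ones last. All ties are broken by the input labels.

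The set $V_0$ depends only on $G_1,G_2,G_3$. A shortest path to $V_0$ uses no edge inside $V_0$. Hence \emph{$\sigma_0$ does not depend on the edges of $H_1,\dots,H_T$ inside $V_0$}.

Let $\Lambda$ be the number of pairs at distance more than $w$ that $\sigma_0$ inverts, and put
\[
\Gamma=\Lambda+w|V\setminus V_0|.
\]

\begin{thm}\label{thm:coarse}
We have $\E\Gamma\le C(n/p+n^2q^{2w})$ and $\PP(\Gamma\ne0)\le Cne^{-cd}+n^{-10}$.
\end{thm}

In the next two lemmas we condition on layers $G_1,G_2$ for which the event of Theorem \ref{thm:chain} holds. Write $\rho_j(v)=\dist(v,I_{a_j})$. Call $v$ \emph{regular} if $J(v)$ contains every $j$ with $\rho_j(v)\le w/20$ and no $j$ with $\rho_j(v)>w/5$. Call $v$ \emph{misled} if $J(v)$ contains some $j$ with $\rho_j(v)>w$.

By (iii), we can fix $j(v)$ with $|a_{j(v)}-l(v)|\le w/20$. As $v\in I_{l(v)}$, we have $\rho_{j(v)}(v)\le w/20$. Thus regular vertices belong to $V_0$.

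\begin{lem}\label{lem:counts}
The following statements hold.
\begin{enumerate}
\item[(a)] The expected number of misled vertices is at most $ne^{-10d}$.
\item[(b)] The expected number of irregular vertices is at most $Cne^{-cd}$. Also, $\PP(v\notin V_0)\le e^{-cd}$ for every $v$.
\item[(c)] Typically, $|N_v\setminus V_0|\le w/10$ for all $v$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $x_{vj}$ be the number of vertices of $S_j\setminus I_{a_j}$ in $N_v\setminus\{v\}$. Then $x_{vj}\le\delta w$ and $\sum_vx_{vj}\le2\delta w^2$. If $\rho_j(v)>w$, these vertices are the only possible neighbours of $v$ in $S_j$. With $y=0.9p_0w\ge0.075d$, the binomial tail bound then gives
\[
\PP(j\in J(v))\le\Big(\frac{ex_{vj}p_0}{y}\Big)^y\le\frac{x_{vj}}{\delta w}(4\delta)^y\le\frac{x_{vj}}{\delta w}e^{-11d}.
\]
By (ii), $m\le n/(\delta w)$. Summing over $v$ and $j$ gives at most $(2n/\delta)e^{-11d}\le ne^{-10d}$.

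(b) The mean number of $G_3$-neighbours of $v$ in $S_j$ is within $p_0(\delta w+1)\le0.01p_0w$ of $p_0\max\{0,w-\rho_j(v)\}$. It is therefore at least $0.94p_0w$ if $\rho_j(v)\le w/20$, and at most $0.81p_0w$ if $\rho_j(v)>w/5$. By Chernoff's bound, any one index violates regularity with probability at most $e^{-cd}$. Applied to $j(v)$, this proves the second claim. By (ii), only $O(1)$ indices have $\rho_j(v)\le w$, and the others are covered by (a).

(c) Fix $U\subseteq N_v$ with $|U|>w/10$. Add up, over $u\in U$, the number of $G_3$-neighbours of $u$ in $S_{j(u)}$. The result is a sum of independent edge indicators with coefficients at most $2$, and its mean is at least $0.94p_0w|U|$. If $U\cap V_0=\emptyset$, the sum is below $0.9p_0w|U|$, which has probability at most $e^{-cwd}$. There are at most $n2^{2w+1}$ choices of $U$.
\end{proof}

Call a vertex \emph{wild} if it is lost or its anchor is misled.

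\begin{lem}\label{lem:scores}
We have $\sigma_0(u)<\sigma_0(v)$ if $u,v$ are regular and $v>u+w$. The same holds if neither is wild and $v>u+7w$.
\end{lem}

\begin{proof}
A regular vertex $v$ is its own anchor, and satisfies
\[
l(v)-w/5\le a_{\min J(v)}\le l(v)+w/20.
\]
Let $u,v$ be regular with $v>u+w$. Then $\min J(u)<\min J(v)$ whenever $l(v)-l(u)>w/4$. This applies if $u>w$. If $u\le w$, then $\rho_1(u)\le w/20$ by (iii), so $\min J(u)=1$. In both cases $\min J(u)\le\min J(v)$. By symmetry $\max J(u)\le\max J(v)$, with strict inequality if $r(v)-r(u)>w/4$. By \eqref{eq:slope}, one of the two inequalities is strict.

If $v$ is not wild, its anchor $z$ satisfies $|z-v|\le2w$. So every $j\in J(z)$ has $v-4w\le a_j\le v+3w$. The second claim follows.
\end{proof}

\begin{proof}
(Theorem \ref{thm:coarse}) Since $\Gamma\le n^2$, we may restrict all expectations to the typical events of Theorem \ref{thm:chain} and Lemma \ref{lem:counts}(c). By Lemma \ref{lem:scores},
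\[
\Gamma\le15w\cdot\#\{\text{irregular vertices}\}+n\cdot\#\{\text{wild vertices}\}.
\]
As $we^{-cd}\le C/p$, the first term has expectation at most $Cn/p$. If every vertex is regular, then none is wild and $\Gamma=0$. This uses only the event of Theorem \ref{thm:chain}, and gives the bound on $\PP(\Gamma\ne0)$. It remains to show that the expected number of wild vertices is at most $C(1/p+nq^{2w})$.

Among the first and the last $2w$ positions, the expected number of lost vertices is at most $4we^{-cd}\le C/p$. Let $2w<v\le n-2w$. The probability that $v$ is isolated is $q^{2w}$. If $v$ is lost but has a neighbour $u$, then $u,v\notin V_0$ and neither has a neighbour in $V_0$.

Condition on $G_1,G_2,G_3$, and suppose that $u,v\notin V_0$. By Lemma \ref{lem:counts}(c), at least $3.8w$ pairs of length at most $w$ join $\{u,v\}$ to $V_0$. The probability that all are absent from $H_1\cup\dots\cup H_T$ is at most $q^{(3/4)3.8w}=q^{2.85w}$, independently of whether $uv$ is an edge. Averaging and summing over $u$, we find that $v$ is lost but not isolated with probability at most
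\[
2wp\,q^{2.85w}\le2de^{-0.85d}q^{2w}\le q^{2w}.
\]

Finally, let $n_z$ be the number of vertices within distance $2$ of $z$ in $G$. Comparison with two generations of a branching process with offspring law $\mathrm{Bin}(2w,p)$ gives $\E n_z^2\le Cd^4$. A vertex $z$ is the anchor of at most $n_z$ vertices. By Cauchy--Schwarz and Lemma \ref{lem:counts}(a), the expected number of vertices with a misled anchor is at most
\[
(ne^{-10d})^{1/2}(Cnd^4)^{1/2}\le Cne^{-4d}\le Cnq^{2w}.\qedhere
\]
\end{proof}

\section{Bounding the number of inverted pairs}\label{sec:refine}

We now describe round $k$. Put $\eps=1/1600$ and $\sigma=\sigma_{k-1}$. Define weights
\[
W_{vz}=\begin{cases}
1&\text{if }\sigma_0(z)\le\sigma_0(v),\\
1/p_k&\text{if }\sigma_0(z)>\sigma_0(v),\ v,z\in V_0\text{ and }vz\in H_k,\\
0&\text{otherwise.}
\end{cases}
\]
Row $v$ is a nearly unbiased estimate of the indicator of $[1,r(v)]$. We estimate $r(v)$ by
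\[
\widehat g(v)=\min_{0\le t\le n}\Big\{t+(1+\eps)\sum_{z:\,\sigma(z)>t}W_{vz}\Big\}.
\]
Let $\widehat g\,'(v)$ be the same quantity computed from $\bar\sigma_0$ and $\bar\sigma$; it estimates $n+1-l(v)$. The order $\sigma_k$ sorts the vertices by $\widehat s(v)=\widehat g(v)-\widehat g\,'(v)$.

In the analysis of round $k$ we condition on all the edges of all layers, except the edges of $H_k,\dots,H_T$ inside $V_0$. This fixes $V_0$, $\sigma_0$, $\Gamma$ and $\sigma$. The pairs of length at most $w$ inside $V_0$ remain independent edges of $H_k$ with probability $p_k$.

\begin{thm}\label{thm:round}
With conditional probability at least $1-2e^{-n}$,
\[
D(\sigma_k)\le\tfrac14D(\sigma_{k-1})+C(n/p_k+\Gamma).
\]
If $\Gamma=0$, then with conditional probability at least $1-n^{-10}$,
\[
\Delta(\sigma_k)\le\tfrac14\Delta(\sigma_{k-1})+C(\log n)/p_k.
\]
\end{thm}

We first study the statistic without noise. For $0\le i,t\le n$, let
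\[
m_t(i)=|\{z\le i:\sigma(z)>t\}|,\qquad g(i)=\min_t\{t+(1+\eps)m_t(i)\},\qquad b(i)=g(i)-i.
\]
At most $t$ vertices have $\sigma(z)\le t$, so
\begin{equation}\label{eq:pen}
t+(1+\eps)m_t(i)-i\ge\eps\,m_t(i)\ge0.
\end{equation}
Call $i$ \emph{flat} if $g(j)-g(i)<(j-i)/2$ for some $j>i$. Equivalently, $b(i)-b(j)>(j-i)/2$; we call such a $j$ a \emph{partner} of $i$. The total bias $\sum b(i)$ may be comparable to $D(\sigma)$. The point of the next lemma is that the bias can rise only slowly, so little of it sits at flat points, where it harms the sorting.

\begin{lem}\label{lem:bias}
The function $g$ is nondecreasing, $b(0)=b(n)=0$, and $0\le b\le\eps\Delta(\sigma)$. Moreover,
\[
\sum_ib(i)\le2D(\sigma)\qquad\text{and}\qquad\sum_{i\text{ flat}}b(i)\le8\eps D(\sigma).
\]
\end{lem}

\begin{proof}
Each $m_t$ has increments $0$ or $1$. So $g$ is nondecreasing and $b(i+1)-b(i)\le\eps$. By \eqref{eq:pen}, $b\ge0$. The choice $t=i$ gives $b(i)\le2m_i(i)$. Hence $b(0)=b(n)=0$, and
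\[
\sum_ib(i)\le2\sum_z\max\{0,\sigma(z)-z\}=F(\sigma)\le2D(\sigma).
\]
For $t=\max\{0,i-\Delta(\sigma)\}$, every $z$ with $\sigma(z)\le t$ has $z\le i$. Then $m_t(i)=i-t$, and so $b(i)\le\eps\Delta(\sigma)$.

An increase of $b^2$ from $i$ to $i+1$ is at most $2\eps b(i+1)$. Since $b(0)=b(n)$, the sum of all the decreases of $b^2$ equals the sum of its increases. It is thus at most $2\eps\sum b(i)\le4\eps D(\sigma)$.

Take the least flat point $i_1$ and a partner $j_1$, then the least flat point $i_2\ge j_1$ and a partner $j_2$, and so on. The intervals $[i_h,j_h)$ are disjoint and cover the flat points. Let $b_h$ be the maximum of $b$ on $[i_h,j_h]$. Then $j_h-i_h<2(b_h-b(j_h))$, and therefore
\[
\sum_{i_h\le i<j_h}b(i)\le2b_h\big(b_h-b(j_h)\big)\le2\big(b_h^2-b(j_h)^2\big).
\]
The right side is at most twice the sum of the decreases of $b^2$ between $i_h$ and $j_h$. Summing over $h$ proves the last inequality.
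\end{proof}

\begin{lem}\label{lem:noise}
There are numbers $\beta_v\ge0$ with $\sum_v\beta_v\le2\Gamma$, and independent random variables $Z_v\ge0$ with $\PP(Z_v>x)\le2e^{-\eps^2p_kx}$, such that
\[
|\widehat g(v)-g(r(v))|\le2\eps\,b(r(v))+2Z_v+4\beta_v.
\]
\end{lem}

\begin{proof}
Each $\E W_{vz}$ is $0$ or $1$. Let $\beta_v$ count the $z$ for which it differs from $\mathbf 1\{z\le r(v)\}$. Such a discrepancy arises in one of two ways. Either $|z-v|>w$ and $\sigma_0$ inverts the pair, or $|z-v|\le w$, $\sigma_0(z)>\sigma_0(v)$ and the pair is not contained in $V_0$. Hence $\sum\beta_v\le2\Lambda+2w|V\setminus V_0|=2\Gamma$.

Fix $v$ and put $\theta=\eps^2$. Let
\[
\widehat m_t=\sum_{\sigma(z)>t}W_{vz},\qquad\mu_t=\E\widehat m_t,\qquad Z_v=\max_t\big(|\widehat m_t-\mu_t|-\theta\mu_t\big).
\]
Taking $t=n$ shows that $Z_v\ge0$. Row $v$ uses only edges $vz$ with $\sigma_0(z)>\sigma_0(v)$, so the $Z_v$ are independent. The variable $U=p_kW_{vz}$ lies in $[0,1]$, and hence $\E e^{\pm\theta U}\le\exp((\pm\theta+\theta^2)\E U)$. As $t$ decreases from $n$ to $0$, each of the two processes
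\[
\exp\big(\theta p_k(\pm(\widehat m_t-\mu_t)-\theta\mu_t)\big)
\]
is therefore a nonnegative supermartingale starting at $1$. The maximal inequality gives the tail bound for $Z_v$.

Put $i=r(v)$ and $h_t=t+(1+\eps)m_t(i)-i$, so that $b(i)=\min_th_t$. We have $|\mu_t-m_t(i)|\le\beta_v$. Together with \eqref{eq:pen}, this gives
\[
(1+\eps)|\widehat m_t-m_t(i)|\le2\big(\eps^2m_t(i)+Z_v+2\beta_v\big)\le2\eps h_t+2Z_v+4\beta_v.
\]
So $t+(1+\eps)\widehat m_t-i$ lies between $(1-2\eps)h_t-2Z_v-4\beta_v$ and $(1+2\eps)h_t+2Z_v+4\beta_v$. Now minimize over $t$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:round}) Reflecting the positions and reversing $\sigma_0$ and $\sigma$ preserves $D(\sigma)$, $\Delta(\sigma)$ and $\Gamma$. So both lemmas apply to $\widehat g\,'$ as well, with objects $g',b',Z'_v,\beta'_v$ and with $n+1-l(v)$ in place of $r(v)$. Put
\[
s(v)=g(r(v))-g'(n+1-l(v)),\qquad e_v=|\widehat s(v)-s(v)|.
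\]
Note that $s$ is the sum of two nondecreasing functions of $v$.

The tail bound implies $\E\exp(\eps^2p_kZ_v/2)\le3$. By independence, $\sum Z_v\le6n/(\eps^2p_k)$ except with probability $3^ne^{-3n}\le e^{-n}$. The same holds for $\sum Z'_v$. The map $r$ takes each value below $n$ at most once, and $b(n)=0$. Lemmas \ref{lem:bias} and \ref{lem:noise} thus give
\begin{equation}\label{eq:errors}
\sum_ve_v\le8\eps D(\sigma)+C(n/p_k+\Gamma).
\end{equation}

Consider a pair with $v\ge u+2$. By \eqref{eq:slope}, either $r(v)-r(u)$ or $l(v)-l(u)$ is at least $(v-u)/4$. Suppose it is the former. If $r(v)$ is not a partner of $r(u)$, then $s(v)-s(u)\ge(v-u)/8$. If it is a partner, then $r(u)$ is flat and
\[
v-u\le4\big(r(v)-r(u)\big)<8b(r(u)).
\]
By Lemma \ref{lem:bias}, there are at most $64\eps D(\sigma)$ such exceptional pairs. The case of $l$ is symmetric, and has at most $64\eps D(\sigma)$ exceptional pairs too.

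If $\sigma_k$ inverts a pair with $s(v)-s(u)\ge(v-u)/8$, then $v-u\le16\max\{e_u,e_v\}$. At most $32\sum e_v$ pairs satisfy this inequality. Adding the consecutive pairs and using \eqref{eq:errors}, we get
\[
D(\sigma_k)\le n+128\eps D(\sigma)+32\sum_ve_v\le384\eps D(\sigma)+C(n/p_k+\Gamma).
\]
Since $384\eps<1/4$, this is the first claim.

Now let $\Gamma=0$, so that all $\beta_v,\beta'_v$ vanish. With probability at least $1-n^{-10}$, all the $Z_v$ and $Z'_v$ are at most $C(\log n)/p_k$. As $b,b'\le\eps\Delta(\sigma)$, every $\widehat s(v)$ is then within $4\eps\Delta(\sigma)+C(\log n)/p_k$ of $r(v)+l(v)-n-1$. By \eqref{eq:slope}, every pair inverted by $\sigma_k$ is at distance at most $1+8\eps\Delta(\sigma)+C(\log n)/p_k$. This quantity also bounds $\Delta(\sigma_k)$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:main}, upper bound) If $d<C_0$, then $\Psi\ge e^{-4C_0}n^2$ and any order will do. Otherwise the hypotheses imply \eqref{eq:standing}. By Theorem \ref{thm:round} and \eqref{eq:layers}, with probability at least $1-2Te^{-n}$,
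\begin{equation}\label{eq:final}
D(\sigma_T)\le4^{-T}n^2+C\sum_{k=1}^T4^{k-T}\Big(2^{T-k+2}\frac np+\Gamma\Big)\le C\Big(\frac np+\Gamma\Big).
\end{equation}
Take expectations, use Theorem \ref{thm:coarse}, and recall that $D\le n^2$ always. Every step of the algorithm takes polynomial time.
\end{proof}

\begin{proof}
(Theorem \ref{thm:whp}) The first step of the algorithm changes $p$ by a factor of at most $2$, so we may assume $p\le1/2$. If $C$ is large, then \eqref{eq:standing} holds, and Theorem \ref{thm:coarse} gives $\PP(\Gamma\ne0)\le n^{-5}$. When $\Gamma=0$, the bound on $D$ is \eqref{eq:final}. The same summation, applied to the second part of Theorem \ref{thm:round}, bounds $\Delta$. The total probability of failure is at most $n^{-4}$.
\end{proof}

\section{The best possible order}\label{sec:lower}

All our lower bounds come from rearrangements that the graph cannot detect.

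\begin{lem}\label{lem:sym}
Let $\phi$ be a random permutation of $[n]$, which may depend on $G=G(n,w,p)$ and fixes every position above $n/2$. If $\phi(G)$ has the same law as $G$, then $R(n,w,p)\ge\frac12\E D(\phi)$.
\end{lem}

\begin{proof}
Let $\pi$ be uniform and independent of $(G,\phi)$, and observe $\pi^{-1}(G)$. The pair $(\phi(G),\phi\circ\pi)$ has the same law as $(G,\pi)$ and yields the same observation. So any estimator $\sigma$ has the same expected distance from $\pi$ and from $\phi\circ\pi$. By the triangle inequality, $2\E D^*(\sigma,\pi)\ge\E D^*(\phi\circ\pi,\pi)$. The last distance equals $D(\phi)$, because $D(\phi)\le\frac12\binom n2$.
\end{proof}

Call a graph on $[n]$ \emph{admissible} if all its edges have length at most $w$. The probability of an admissible graph depends only on its number of edges. So an involution of the admissible graphs that preserves this number also preserves the law of $G$.

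\begin{proof}
(Theorem \ref{thm:main}, lower bounds, and Corollary \ref{cor}) \emph{Short swaps.} Let $k=\min\{\lfloor1/p\rfloor,\lfloor n/4\rfloor\}$, and choose at least $n/8$ disjoint pairs $\{i,i+k\}$ in $[1,n/2]$. Go through these pairs in turn, and swap the two positions whenever the resulting graph is admissible. Each step is an involution that preserves the law. At most $2k$ possible edges obstruct a swap, so each swap takes place with probability at least $q^{2k}$. Each swap adds $2k$ to $F(\phi)$, and $D\ge F/2$. Hence, for all $0<p<1$,
\[
R\ge nkq^{2k}/16.
\]
Together with Theorem \ref{thm:whp}, this proves Corollary \ref{cor}. From now on let $p\le1/2$. Then $q^{2k}\ge e^{-4}$, and so $R\ge c\min\{n^2,n/p\}$.

\emph{Isolated vertices.} We claim that $R\ge cn^2q^{2w}$. By the previous bound, we may assume $nq^{2w}\ge12$. Let $h=\lfloor n/6\rfloor$, and let $X_1,X_2$ count the isolated vertices in $[1,h]$ and in $[2h+1,3h]$. Their means satisfy $\mu_i\ge hq^{2w}\ge1$. Two vertices share at most one possible edge, so $\E X_i^2\le\mu_i+\mu_i^2/q\le3\mu_i^2$. By the Paley--Zygmund inequality, $\PP(X_i\ge\mu_i/2)\ge1/12$. Both events are decreasing, so by Harris's inequality they hold together with probability at least $1/144$.

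Let $\phi$ exchange $\min\{X_1,X_2\}$ isolated vertices of the first interval with as many of the second. Then $\phi(G)=G$ and $D(\phi)\ge h\min\{X_1,X_2\}$. This proves the claim, and with it $R\ge c\Psi$ for every $w$.

\emph{Narrow bands.} Let $w^2p\le\frac14\log n$. If $d\le1$, then $\Psi\ge e^{-4}n^2$ and we are done. Otherwise $w\le\frac14\log n$. Call $k$ a \emph{cut} if no edge joins $[1,k]$ to $[k+1,n]$. This has probability at least $q^{w^2}\ge n^{-1/2}$, and these events are independent for distinct multiples $k$ of $w$. So $[n/4,n/2]$ contains a cut with probability at least $1/2$.

Let $\phi$ reverse $[1,k]$ for the largest cut $k\le n/2$, and let $\phi$ be the identity if there is none. The reversal does not change this largest cut, so it is an involution that preserves the law. Since $D(\phi)=\binom k2$, we get $R\ge cn^2$.
\end{proof}

For dense graphs, Theorem \ref{thm:whp} leaves so little uncertainty that an optimal decision can be computed. Dynamic programming around an order with logarithmic drift is an idea of Braverman and Mossel \cite{BM}. The sequence in which we fill the positions is that of Cygan and Pilipczuk \cite{CP}.

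\begin{proof}
(Theorem \ref{thm:exact}) Relabel the input at random, so that $\pi$ is uniform. Let $\sigma$ be the output of Algorithm \ref{alg}, and put $h=\lceil C(\log n)/\gamma\rceil$ with $C$ from Theorem \ref{thm:whp}. Let $\mathcal C$ be the set of orders $\alpha$ that make the observed graph admissible and satisfy $\Delta(\alpha,\sigma)\le h$. If $\mathcal C$ is empty, output $\sigma$. Otherwise output an order $\widehat\sigma$ minimizing $\sum_{\alpha\in\mathcal C}D(\widehat\sigma,\alpha)$.

\emph{Optimality.} We first show that $\widehat\sigma$ also minimizes $\sum_{\alpha\in\mathcal C}D^*(\cdot,\alpha)$. Every $\alpha\in\mathcal C$ has $D(\sigma,\alpha)\le nh\le\frac18\binom n2$. Take any order $\sigma'$, reversed if necessary so that $D(\sigma',\sigma)=D^*(\sigma',\sigma)$. If this distance is at most $\frac14\binom n2$, then $D^*(\sigma',\alpha)=D(\sigma',\alpha)$ for all $\alpha\in\mathcal C$. Otherwise $D^*(\sigma',\alpha)\ge\frac18\binom n2\ge D(\sigma,\alpha)$ for all $\alpha\in\mathcal C$. In both cases $\sum D^*(\sigma',\alpha)\ge\sum D(\widehat\sigma,\alpha)$.

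Let $\mathcal E$ be the event that $\pi$ or $\bar\pi$ lies in $\mathcal C$. By Theorem \ref{thm:whp}, it has probability at least $1-n^{-3}$. Given the observed graph and the coins of Algorithm \ref{alg}, the order $\pi$ is uniform among those that make the graph admissible. So the conditional expectation of $D^*(\sigma',\pi)\mathbf 1_{\mathcal E}$ is proportional to $\sum_{\alpha\in\mathcal C}D^*(\sigma',\alpha)$. It follows that every estimator $\sigma'$ satisfies
\[
\E D^*(\widehat\sigma,\pi)\le\E\big[D^*(\sigma',\pi)\mathbf 1_{\mathcal E}\big]+n^2\cdot n^{-3}\le\E D^*(\sigma',\pi)+1/n.
\]

\emph{Counting.} We compute the numbers $c_{uv}=|\{\alpha\in\mathcal C:\alpha(u)<\alpha(v)\}|$. Cut $[n]$ into at most $\lceil1/\gamma\rceil$ consecutive segments of length $w+1$, the last possibly shorter. Fill the first position of every segment from left to right, then the second position of every segment, and so on. An edge has length greater than $w$ exactly when the indices of the segments of its ends differ by at least two, or they differ by one and the left end was placed first.

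Let the \emph{state} record, for each segment, the set of vertices placed in it so far. Whether a vertex may be put in the next position depends only on the state. Under any $\alpha\in\mathcal C$, the set occupying an interval $[a,a']$ contains $\sigma^{-1}[a+h,a'-h]$ and is contained in $\sigma^{-1}[a-h,a'+h]$. So at most $2^{4h\lceil1/\gamma\rceil}=n^{O_\gamma(1)}$ states are needed at each step. The members of $\mathcal C$ correspond to the paths through this layered graph of states. We count the paths with prescribed positions for $u$ and $v$, and sum over these positions to get $c_{uv}$.

\emph{Minimizing.} If $\sigma(v)-\sigma(u)>2h$, then every $\alpha\in\mathcal C$ puts $u$ before $v$. So does every minimizer, since exchanging an inverted pair strictly decreases the Kendall distance. Hence $\Delta(\widehat\sigma,\sigma)\le2h$, and there are at most $2^{4h}$ possibilities for the set of the first $i$ vertices of $\widehat\sigma$. Appending $v$ to an initial set $P$ costs $\sum_{u\in P}c_{vu}$. A shortest path through these sets therefore gives $\widehat\sigma$ in time $n^{O_\gamma(1)}$.
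\end{proof}

\section{Final remarks}

Like the spectral method of \cite{RJK}, Theorem \ref{thm:whp} and Corollary \ref{cor} do not need the value of $p$. Given their number $M$, the edges form a uniform subset of the $N$ pairs of length at most $w$. Put $p'=M/(2N)$, and keep a random subset of the edges whose size has law $\mathrm{Bin}(N,p')$. This produces $G(n,w,p')$ up to an error $e^{-cM}$ in total variation. Except with probability $e^{-cNp}$ we have $p'\ge p/3$, and we may run Algorithm \ref{alg} with $p'$.

We have made no attempt to obtain practical constants. Theorem \ref{thm:main} does not give the dependence on $1-p$ as $p\to1$, nor the behaviour of the very narrow bands with $w<\log n$ and $w^2p$ of order $\log n$. Finally, Theorem \ref{thm:exact} attains the optimal risk without evaluating it. It would be interesting to know whether $R(n,\lfloor n/2\rfloor,p)/n$ converges for fixed $p$, and to identify the limit.

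\end{document}
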